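# The memory–measurement law of linear bosonic quantum reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bosonic quantum reservoir computing (QRC) stores an input history in oscillators whose state can be examined only through finitely many measurement shots. Here we determine how much of that history can be recalled. We consider fixed pure-state encodings with finite Fock support, including selective number-dependent arbitrary phase (SNAP) encoding. Under a nondegeneracy condition, the largest memory capacity of a linear reservoir with $m$ modes and $S=m^s$ shots is, up to a factor $O(\log m)$,
$$m^{\Lambda},\qquad \Lambda=\max_r\min\{r,\,1+s/r\},$$
where $r\ge2$ runs over the orders of the input-dependent cumulants. A nearest-neighbor hopping chain with heterodyne detection attains this staircase. The matching upper bound allows squeezing, time-dependent dynamics, nonlinear readouts and collective measurements on all shots, and it assumes no added noise. For binary inputs, the same exponent fixes the number of readable interactions of every order. Finally, reference states that approach the vacuum as $m$ grows raise the optimal exponent from $\sqrt s+O(1)$ to $\sqrt{2s}+O(1)$.

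## 1 Introduction

Quantum reservoir computing processes a time series by driving a fixed quantum system and training only a classical readout [1]. Linear networks of bosonic modes are a natural platform [2], and SNAP gates can supply them with non-Gaussian inputs [3]. Each mode has infinitely many levels, so counting observables places no limit on what a few modes might remember. In an experiment, however, observables must be estimated from finitely many shots. The usable memory is therefore a joint function of the encoding, the number of modes and the shot budget.

Memory capacity and information processing capacity are the standard measures of recall [4,5], and eigentask analysis quantifies the effect of sampling on a given device [6]. For a monitored Gaussian platform, García-Beni et al. proposed a budget of order $m^8$ to sustain a quadratic capacity, and they noted that non-Gaussian states could require a different scaling [7]. Recent work bounds the capacity of linear reservoirs at each fixed delay [8], the kernel ranks and shot costs of particular optical architectures [9], and the memory depth of noisy qubit reservoirs [10]. Closest to our setting, Zhang, Wu, Gao and Wang characterized the functions that a SNAP-encoded hopping chain exposes through exact first and second moments [11]. They proved recovery on windows of length at most $m$ and showed that three-time products are unreadable from these moments. They identified higher-order observations and measurement cost as the two open directions. To our knowledge, the optimal capacity at a given mode and shot budget was not known.

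Here we determine this capacity up to a logarithmic factor. For the encodings and the Hamiltonian of Ref. [11], recalling $L=m^\lambda$ inputs with $\lambda>1$ takes $(L/m)^{\lceil\lambda\rceil}$ shots, up to factors $m^{o(1)}$. No other linear reservoir or measurement lowers this exponent. Thus $m$ modes can recall $m^2$ inputs with about $m^2$ shots, and $m^3$ inputs with about $m^6$ shots.

The construction transfers two ideas of array processing from space to time, namely aperture extension by cumulants and coprime sampling [12,13]. The upper bound is the main contribution. It uses moment matching [14] and the removal of vectors with large leverage [15]. Convergence rates in the quantum central limit theorem [16] concern a fixed number of modes, whereas our number of modes is a power of the number of inputs. We instead prove a dimension-free statement in the spirit of the Reeh–Schlieder theorem [17]: the discarded modes can reproduce the action of any memory quadrature on the joint state. Our use of faint inputs was suggested by moment estimation in subdiffraction imaging [18].

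## 2 Shot budgets and readable memory

### 2.1 Reservoir model and capacity indicators

Let $u_k$ be the input of age $k$. The inputs are independent and identically distributed on $[-1,1]$. Each is written into a fresh mode $\hat a_k$ as a pure state $|\psi(u_k)\rangle$. We call the encoding *admissible* if all these states lie in the lowest $d$ Fock levels and have mean photon number at least $\nu_0>0$. This includes every SNAP encoding
$$|\psi(u)\rangle=\sum_{n<d}c_ne^{i\lambda_nu}|n\rangle$$
whose reference state is not the vacuum.

A *linear reservoir* has $m$ memory modes. After a run of any finite length $t$, their annihilation operators are
$$\hat{\boldsymbol r}=\sum_{k<t}\big(v_k\hat a_k+v_k'\hat a_k^\dagger\big)+\hat{\boldsymbol z},\qquad \sum_k\big(|v_k|^2+|v_k'|^2\big)+\langle\hat{\boldsymbol z}^\dagger\!\cdot\hat{\boldsymbol z}\rangle\le m^E. \tag{1}$$
Here $v_k,v_k'\in\mathbb C^m$ do not depend on the inputs, and $E\ge1$ is a fixed exponent. The term $\hat{\boldsymbol z}$ is linear in the quadratures of ancillary modes, which are independent of the inputs and have zero mean. Equation (1) covers time-dependent quadratic Hamiltonians, loss and gain at polynomial energy.

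The *hopping chain* of Ref. [11] is a special case with $E=1$. Its memory starts in vacuum. At each step, mode $0$ is reloaded and the chain evolves for unit time under
$$\hat H=\sum_{j=0}^{m-1}g_j\big(\hat r_j^\dagger\hat r_{j+1}+\hat r_{j+1}^\dagger\hat r_j\big),\qquad g_j\in\mathbb R. \tag{2}$$

The readout receives $S$ copies of the present memory state $\rho(u)$, all driven by the same history $u$. It sees neither the discarded modes nor earlier measurement records. For a centered target $Y$ of unit variance, define
$$\mathcal C_S(Y)=1-\inf\mathbb E\big[(Y-\widehat Y)^2\big].$$
The infimum runs over all measurements on $\rho(u)^{\otimes S}$ and all estimators, and the measurement may depend on $Y$. For a bounded centered test function $\mathsf e$ of unit variance, the *memory capacity* is
$$\mathrm{MC}_S=\sum_{k<t}\mathcal C_S\big(\mathsf e(u_k)\big).$$
Linear $\mathsf e$ gives the usual short-term memory task.

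### 2.2 Cumulant orders supplied by the encoding

Write $\hat x=(\hat q,\hat p)$. Let $\kappa_r(u)$ be the degree-$r$ part of the Taylor series of $\log\langle\psi(u)|e^{i\xi\cdot\hat x}|\psi(u)\rangle$, a polynomial in $\xi\in\mathbb R^2$. Define
$$\mathcal R=\{r\ge2:\kappa_r(u)\text{ is not almost surely constant}\},\qquad \mathcal R_{\mathsf e}=\{r\ge2:\mathbb E[\mathsf e(u)\mid\kappa_r(u)]\not\equiv0\}.$$
Always $\mathcal R_{\mathsf e}\subseteq\mathcal R$. Equality is our nondegeneracy condition.

**Lemma 1. Input-dependent orders.** The set $\mathcal R$ is infinite unless the encoded state is almost surely constant. For uniform binary inputs and $\mathsf e(u)=u$, we have $\mathcal R_{\mathsf e}=\mathcal R$. For uniform inputs on $[-1,1]$, $\mathsf e(u)=\sqrt3u$, and the eight-level SNAP encodings of Ref. [11] with $\beta=1.02$ or $\beta=3$, both sets equal $\{2,3,\dots\}$.

The proof is in Appendix A.1.

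### 2.3 The memory law

Throughout, $s>0$ is fixed, $S=\lceil m^s\rceil$, and $m$ is sufficiently large. Set
$$\Lambda_{\mathcal R}(s)=\max_{r\in\mathcal R}\min\{r,\,1+s/r\},$$
and write $\Lambda(s)$ when $\mathcal R=\{2,3,\dots\}$.

**Theorem 1. Memory–measurement law.** Fix a nonconstant admissible encoding and a test function with $\mathcal R_{\mathsf e}=\mathcal R$. There are constants $c,C>0$ such that the supremum over linear reservoirs with $m$ modes satisfies
$$c\,m^{\Lambda_{\mathcal R}(s)}\le\sup\mathrm{MC}_S\le C\,m^{\Lambda_{\mathcal R}(s)}\log m. \tag{3}$$
A stable hopping chain with heterodyne detection attains the lower bound.

The encoding enters the exponent only through $\mathcal R$. When all orders are present, $\sqrt s\le\Lambda(s)\le\frac12+\sqrt{s+1/4}$. Table 1 lists the first regimes.

**Table 1. Optimal capacity when all orders are present,** up to a factor $O(\log m)$.

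| Shot exponent $s$ | $(0,2]$ | $[2,3]$ | $[3,6]$ | $[6,8]$ | $[8,12]$ | $[12,15]$ |
|---|---|---|---|---|---|---|
| Capacity | $mS^{1/2}$ | $m^2$ | $mS^{1/3}$ | $m^3$ | $mS^{1/4}$ | $m^4$ |

On each plateau the current cumulant order is exhausted, while the next is still too weak to help. The same exponent controls interactions between different times.

**Corollary 1. Readable interactions.** Take uniform binary inputs, a nonconstant admissible encoding and a fixed $j\ge1$. Count the products $u_{k_1}\cdots u_{k_j}$ with $k_1<\dots<k_j$ that have capacity at least $1/2$. The largest count over linear reservoirs with $m$ modes is $m^{j\Lambda_{\mathcal R}(s)+o(1)}$.

Sections 3 and 4 give the two halves of Theorem 1. Appendix A.8 combines them and proves the corollary.

## 3 Recall beyond the number of modes

We first identify the responses that Eq. (2) can realize. The argument is the standard realization of a lossless filter, followed by tridiagonalization. Ages $l\ge t$ are treated as vacuum modes.

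**Lemma 2. Responses of a hopping chain.** Let $\mathcal K$ be an $m'$-dimensional space of real square-summable sequences that is invariant under $f(l)\mapsto f(l+1)$. There is a stable hopping chain with $m'$ memory modes in which, for every unit vector $f\in\mathcal K$, the operator $\sum_lf(l)\hat a_l$ is a normalized combination of memory modes.

We apply this lemma to $r$ families of damped combs, whose periods are pairwise coprime and of order $m$. One comb mixes about $L/m$ inputs from a window of length $L$. However, $r$ combs with different periods share at most one input in the window, and their joint cumulant isolates it.

**Theorem 2. Coincidence recall.** Fix an admissible encoding, $r\ge2$ and $\varepsilon>0$. There is $c>0$ such that the following holds with
$$L=\lfloor c\min\{m^r,\,mS^{1/r}\}\rfloor.$$
For a stable hopping chain with at most $m$ modes, a single set of $S$ heterodyne records estimates each $\kappa_r(u_k)$, $k<L$, with mean squared error at most $\varepsilon$. This holds for every history and every run length $t\ge L$.

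Appendix A.2 gives both proofs. It also shows that the SNAP state $(|0\rangle+e^{iu}|r\rangle)/\sqrt2$ needs only a linear readout of raw moments of order $r$.

## 4 Limits under arbitrary measurements

Let $H$ denote entropy. Let $I(u;\rho\mid T)$ denote the conditional mutual information between classical inputs $u$ and a system in state $\rho(u)$.

**Theorem 3. Information bound.** Take an admissible encoding, and let $\mathcal R\subseteq\{2,3,\dots\}$ be any infinite set that contains its input-dependent orders. For every linear reservoir, the ages split into sets $W$ and $W^c$ with
$$|W^c|+I\big(u_W;\rho^{\otimes S}\mid u_{W^c}\big)\le C\,m^{\Lambda_{\mathcal R}(s)}\log m. \tag{4}$$
The constant depends only on $d,\nu_0,E,s$ and $\mathcal R$.

In particular, the exponent $\Lambda(s)$ holds uniformly over all SNAP spectra for a given reference state, even if the spectrum is tuned with $m$.

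The first step of the proof removes the strongly coupled inputs. A *flat memory of level $\eta$* consists of $4m$ modes
$$\hat{\boldsymbol b}=\sum_kw_k\hat a_k,\qquad w_k\in\mathbb R^{4m},\qquad\sum_kw_kw_k^\top=I,\qquad\eta_k:=|w_k|^2\le\eta. \tag{5}$$
The sum runs over finitely many *sites*. Each site holds either an encoded input, displaced to have zero mean, or the fixed state $|1\rangle$. We write $\rho^\flat$ for the state of these $4m$ modes. Below, $\eta=m^{-a}$ for a fixed $a>0$.

**Lemma 3. Reduction to a flat memory.** For every linear reservoir there is a set $W$ with $|W^c|\le C(m/\eta)\log m$, and a flat memory of level $\eta$ driven by $u_W$, with the following property. For every discrete function $T$ of $u_W$,
$$I\big(u_W;\rho^{\otimes S}\mid u_{W^c}\big)\le Cm\log m+H(T)+S\,I\big(u_W;\rho^\flat\mid T\big).$$

The second step bounds what one copy reveals about a block $B\subseteq W$. For a polynomial $F=\sum_\alpha F_\alpha\xi^\alpha$, put $\|F\|^2=\sum_\alpha\alpha!\,|F_\alpha|^2$. The cumulants of orders $2$ to $J$ that the block contributes to the memory are collected in
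$$\Theta(u)=\sum_{k\in B}\sum_{l=2}^J\kappa_l(u_k)\big(w_k^\top\xi\big),\qquad\xi\in\mathbb R^{4m\times2}.$$

**Lemma 4. Information is quadratic in the cumulants.** Given $K>0$, let $J$ be a sufficiently large constant. Suppose that the vectors $w_k$, $k\in B$, span at most $4/\eta$ dimensions, and fix the inputs outside $B$. Let $u_B$ have any distribution under which two independent samples satisfy $\|\Theta(u)-\Theta(u')\|\le3\eta^{1/4}$ almost surely. Then
$$I(u_B;\rho^\flat)\le C\log m\;\,\mathbb E\|\Theta(u)-\Theta(u')\|^2+O(m^{-K}).$$

The square on the right is essential. It cannot be obtained from a trace-distance estimate, and the pure inputs provide no classical noise to hide the signal. We prove it by showing that a small change of the cumulants is equivalent to an equally small change of a purification (Appendices A.4–A.7).

These lemmas explain the staircase. About $m/\eta$ inputs are strongly coupled, and the cumulants below order $r$ consist of $O(m^{r-1})$ numbers. The remaining information is about $S\sum_k\eta_k^r\le4Sm\eta^{r-1}$. The first and last contributions balance at $\eta=S^{-1/r}$.

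## 5 Faint reference states

Theorem 3 assumes that the photon number stays above $\nu_0$. This assumption cannot be dropped, because dimming the input can suppress the background faster than the signal.

**Theorem 4. Faint inputs.** Allow the encoding to depend on $m$ and to have arbitrarily small photon number.

(a) Let $r\ge3$ be odd, with uniform inputs on $[-1,1]$ and $\mathsf e(u)=\sqrt3u$. There are SNAP encodings on a number of levels that depends only on $r$, and hopping chains with at most $m$ modes, such that $\mathrm{MC}_S\ge c\,m^r$ for $s=r(r+3)/2$.

(b) For $s\ge2$, every pure-state encoding on $d$ levels and every linear reservoir satisfy $\mathrm{MC}_S\le C\,m^{\Lambda(2s+2)}\log m$.

For $d$ large enough in terms of $s$, the optimal exponent is therefore $\sqrt{2s}+O(1)$. At fixed brightness, a capacity of order $m^r$ requires $s\ge r(r-1)$. Faint inputs thus save shots for every odd $r\ge7$, and the saving becomes quadratic as $r$ grows. The proof is in Appendix A.9.

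## 6 Conclusion and Discussion

We have determined the memory capacity of linear bosonic reservoirs at every polynomial shot budget, up to a logarithmic factor. Higher cumulants let $m$ modes recall any fixed power of $m$ inputs, and the cost of each power is set by the orders that the encoding supplies. For a fixed admissible encoding, squeezing and collective measurements improve on a hopping chain with heterodyne detection by at most a logarithmic factor. Lowering the brightness, in contrast, changes the exponent.

The results are asymptotic, and we have not optimized the constants. The logarithm in Eq. (3) and the bounded additive gap in the faint-input exponent remain open. Input-dependent dynamics, nonlinear memory Hamiltonians and readouts that keep earlier records lie outside the model. We make no claim of an advantage over classical computers.

## Appendix A. Derivations and proofs

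Constants are independent of $m$, the reservoir and the run length. They may depend on polynomial degrees, which are always bounded. A quantity is *negligible* if, for any prescribed $K$, the auxiliary parameters can be chosen to make it $O(m^{-K})$. We write $h_2$ for the binary entropy and use natural logarithms.

### A.1 Input-dependent orders

We prove Lemma 1. Each encoded characteristic function is $e^{-|\xi|^2/4}$ times a polynomial. For two different states, the ratio of these functions is rational and nonconstant, so its logarithm is not a polynomial. Hence $\mathcal R$ is infinite. For binary inputs, a nonconstant $\kappa_r(u)$ determines $u$, which gives the second claim.

In the eight-level encodings, $c_n=8^{-1/2}$, and the $\lambda_n$ are algebraic, increasing and strictly convex in $n$. Evaluating $\kappa_r(u)$ at a complex $\xi$ gives the coefficient $k_r(u)$ of $z^r$ in $\log\sum_j\langle\hat a^j\rangle z^j/j!$. This coefficient is a finite sum $\sum_\omega c_\omega e^{i\omega u}$ with positive algebraic frequencies and algebraic coefficients. The frequency $r(\lambda_7-\lambda_6)$ arises only from $\langle\hat a\rangle^r$, so the sum is nonzero. Moreover,
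$$\mathbb E[ue^{i\omega u}]=\frac{(1-i\omega)e^{i\omega}-(1+i\omega)e^{-i\omega}}{2\omega^2}.$$
By the Lindemann–Weierstrass theorem, exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Therefore $\mathbb E[uk_r(u)]\ne0$. ∎

### A.2 Hopping chains and coincidence recall

*Proof of Lemma 2.* Choose an orthonormal basis $f_1,\dots,f_{m'}$ of $\mathcal K$. Put $v_l=(f_1(l),\dots,f_{m'}(l))^\top$ and $b=v_0$. Invariance gives a real matrix $A$ with $v_{l+1}=Av_l$. Orthonormality gives $\sum_lv_lv_l^\top=I$, and hence $AA^\top+bb^\top=I$. The $v_l$ span $\mathbb R^{m'}$ and tend to zero, so $A$ has spectral radius below one.

Adding a top row completes $(b\;A)$ to a matrix $U\in SO(m'+1)$. Write $U=e^X$ with $X$ real and antisymmetric. Householder reduction makes $X$ tridiagonal by an orthogonal change of basis that fixes mode $0$. Conjugation by $\operatorname{diag}(1,i,i^2,\dots)$ then turns $X$ into $-i\mathsf h$, where $\mathsf h$ is real, symmetric and tridiagonal with zero diagonal. This is the single-particle matrix of Eq. (2). Both transformations only change the basis of the memory modes. ∎

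*Proof of Theorem 2.* The integers
$$n_i=1+i\,r!\,\lfloor m/(2r^2r!)\rfloor,\qquad i=1,\dots,r,$$
are pairwise coprime and of order $m$, and their sum is at most $m$. Let $N=\prod_in_i\asymp m^r$. For small $c$ and large $m$, we have $m\le L\le N$.

Let $f_{i,k}$ be the unit vector proportional to $e^{-l/L}\,\mathbf 1[l\equiv k\bmod n_i]$. These sequences span a shift-invariant space of dimension at most $m$, to which we apply Lemma 2. For $k<L$, the Chinese remainder theorem shows that $\prod_if_{i,k}(l)$ is supported on $l=k+jN$ with $j\ge0$. Summing the geometric series in the normalization gives
$$\prod_if_{i,k}(k+jN)=\gamma_k\,e^{-rjN/L},\qquad\gamma_k\asymp(m/L)^{r/2}. \tag{A1}$$
The implied constants depend only on $r$.

Heterodyne outcomes transform linearly under passive optics. For a fixed direction $\xi$, one shot therefore yields variables distributed as $Y_i=\sum_lf_{i,k}(l)X_l$, where the $X_l$ are independent heterodyne outcomes for $\xi\cdot\hat x_l$. Following Good [19], take $r$ shots, put $\omega=e^{2\pi i/r}$, and form
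$$Z=\frac1r\prod_{i=1}^r\sum_{j=1}^r\omega^jY_i^{(j)}.$$
All joint cumulants of the $r$ factors of order below $r$ vanish, because $\sum_j\omega^{jp}=0$ for $0<p<r$. Hence
$$\mathbb EZ=\operatorname{cum}(Y_1,\dots,Y_r)=\sum_l\operatorname{cum}_r(X_l)\prod_if_{i,k}(l).$$
Each factor is a weighted sum of independent centered variables with bounded moments, and the squared weights sum to one. The Hölder and Marcinkiewicz–Zygmund inequalities give $\mathbb E|Z|^2\le C$.

Average over $\lfloor S/r\rfloor$ groups and divide by $\gamma_k$. The result estimates $\operatorname{cum}_r(X_k)$ with bias at most $Ce^{-N/L}$ and variance at most $C(L/m)^r/S$. Both tend to zero with $c$. Finally, $\operatorname{cum}_r(X_k)=r!\,i^{-r}\kappa_r(u_k)(\xi)$, up to a known additive constant when $r=2$. Using $r+1$ directions determines $\kappa_r(u_k)$. ∎

For the state $(|0\rangle+e^{iu}|r\rangle)/\sqrt2$, the moments $\langle\hat a^j\rangle$ vanish for $0<j<r$. With $\hat b_i=\sum_lf_{i,k}(l)\hat a_l$, it follows that
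$$\langle\hat b_1\cdots\hat b_r\rangle=\tfrac12\sqrt{r!}\sum_{l<t}e^{iu_l}\prod_if_{i,k}(l).$$
The product of the $r$ complex heterodyne outcomes estimates this raw moment with bounded variance, so a linear readout suffices.

### A.3 Entropy estimates and the flat memory

We use two entropy estimates. First, consider states $\rho,\sigma$ of $n$ modes with mean photon numbers at most $\bar N$ and $\frac12\|\rho-\sigma\|_1\le\epsilon\le\frac12$. Lemma 15 of Ref. [20] gives
$$|H(\rho)-H(\sigma)|\le2\epsilon n\log(e+e\bar N/\epsilon)+h_2(\epsilon).$$
Consequently, take two families of states on $O(m)$ modes with $m^{O(1)}$ photons, at average trace distance at most $\epsilon$. Their conditional mutual informations with $u$ differ by at most
$$Cm\,\epsilon\log(m/\epsilon). \tag{A2}$$
Second, rounding a random vector in $\mathbb R^D$ with second moment $m^{O(1)}$ to a grid of mesh $m^{-O(1)}$ gives entropy $O(D\log m)$.

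*Proof of Lemma 3.* Let $\tilde\rho(u)$ be the memory state produced by the centered inputs. By Eq. (1), it has $m^{O(1)}$ photons.

*Auxiliary sites.* Take $4m$ groups of $\lceil1/\eta\rceil$ sites in the state $|1\rangle$. Let $\hat c_{j,1},\dots,\hat c_{j,4}$, for $j=1,\dots,m$, be the normalized sums over these groups. The operators
$$\hat c_j=\hat c_{j,1}+i\hat c_{j,2}+\big(\hat c_{j,3}^\dagger+i\hat c_{j,4}^\dagger\big)/\sqrt2$$
are canonical modes. Replace $\hat{\boldsymbol r}$ by $\sqrt{1-\vartheta}\,\hat{\boldsymbol r}+\sqrt\vartheta\,\hat{\boldsymbol c}$, where $\vartheta$ is a large negative power of $m$. A unitary $e^{\theta X}$ moves a state by at most $2\theta\langle X^\dagger X\rangle^{1/2}$ in trace norm. This beam splitter therefore changes $\tilde\rho$ by at most $\sqrt\vartheta\,m^{O(1)}$, which is negligible.

*Removal of strong sites.* For each site, let $\tilde w_k\in\mathbb R^{4m}$ list the real and imaginary parts of its two coefficient vectors in the modified memory. Put $\Sigma=\sum_k\tilde w_k\tilde w_k^\top$. While some site has $\tilde w_k^\top\Sigma^{-1}\tilde w_k>\eta$, move it to $W^c$ and delete its term from $\Sigma$.

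Each auxiliary vector occurs $\lceil1/\eta\rceil$ times, so no auxiliary site is removed. Hence $\Sigma\succeq(\vartheta/2)I$ throughout. Initially $\Sigma\preceq m^{O(1)}I$, and each removal multiplies $\det\Sigma$ by less than $1-\eta$. There are therefore at most $C(m/\eta)\log m$ removals.

For the remaining sites, $w_k=\Sigma^{-1/2}\tilde w_k$ satisfies Eq. (5). These sites enter the modified memory only through $\Sigma^{1/2}\hat{\boldsymbol b}$ and its adjoint. The modified centered memory is thus obtained from $\rho^\flat(u_W)$ by a channel that depends only on $u_{W^c}$.

*The mean.* The state $\rho(u)$ is $\tilde\rho(u)$ displaced by a vector $\alpha(u)$ of variance $m^{O(1)}$. Let $T_0$ be a rounding of $\alpha-\mathbb E\alpha$ with negligible mesh, so that $H(T_0)\le Cm\log m$. The copies are independent given $u$, which yields
$$I(u_W;\rho^{\otimes S}\mid u_{W^c})\le H(T_0)+H(T)+S\,I(u_W;\rho\mid T_0,T,u_{W^c}).$$
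Given $T_0$, the displacement can be undone up to a negligible error. By Eq. (A2), we may replace $\rho$ in the last term by the modified centered memory. Since $T_0$ is a function of $u$, removing it from the conditioning can only increase that term. Data processing completes the proof. ∎

### A.4 Local operators on a product state

Fix a flat memory and its pure centered site states $\psi_k$, and put $\Psi=\bigotimes_k\psi_k$. Complete the memory modes to a real orthonormal basis, and call the other modes *discarded*. Let $\mathcal N$ be the partial trace over them, so that $\rho^\flat=\mathcal N(|\Psi\rangle\langle\Psi|)$.

For polynomials in commuting variables $x_{k,1},x_{k,2}$, define the linear Appell map $\mathcal A$ by the formal identity
$$\mathcal A(e^{\xi\cdot x})=e^{\xi\cdot\hat x}\big/\langle\Psi|e^{\xi\cdot\hat x}|\Psi\rangle.$$
This map factorizes over sites, preserves degree, and is a bijection onto polynomials in the quadratures. It satisfies $\mathcal A(x_{k,a})=\hat x_{k,a}$ and $\mathcal A(f)^\dagger=\mathcal A(\bar f)$. The defining identity also gives
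$$\langle\mathcal A(f)\rangle=f(0),\qquad[\hat q_k,\mathcal A(f)]=i\mathcal A(\partial_{k,2}f),\qquad[\hat p_k,\mathcal A(f)]=-i\mathcal A(\partial_{k,1}f). \tag{A3}$$
The polynomial norm of Section 4 is invariant under orthogonal substitutions. At bounded degree it satisfies $\|ff'\|\le C\|f\|\|f'\|$.

Let $\mathcal H_j$ consist of the orthogonal sums $\phi=\sum_{|B|\le j}\phi_B$ of the following form. The vector $\phi_B$ equals $\psi_k$ at each site outside $B$. At each site in $B$, it is orthogonal to $\psi_k$ and lies in the lowest $d+j$ Fock levels, displaced in the same way as $\psi_k$.

**Lemma A1. Local operator bound.** If $\deg f\le j$, then $\mathcal A(f)$ maps $\mathcal H_j$ into $\mathcal H_{2j}$ with norm at most $C\|f\|$.

*Proof.* Write $f=\sum_Af_A$ according to the set $A$ of sites that occur in a monomial. The range statement is immediate. For $\phi\in\mathcal H_j$ and $\phi'\in\mathcal H_{2j}$,
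$$|\langle\phi'_{B'}|\mathcal A(f_A)|\phi_B\rangle|\le C\|f_A\|\,\|\phi_B\|\,\|\phi'_{B'}\|.$$
This matrix element vanishes if some site lies in exactly one of $A,B,B'$. Otherwise,
$$A=Z\sqcup I_1\sqcup I_2,\qquad B=Z\sqcup I_2\sqcup I_3,\qquad B'=Z\sqcup I_3\sqcup I_1.$$
For fixed $Z$, the sum over $I_1,I_2,I_3$ is at most the trace of a product of three nonnegative matrices. That trace is at most the product of their Frobenius norms. Sum over $Z$ by Cauchy–Schwarz. Each set has a bounded number of splittings, so the total is at most $C\|f\|\|\phi\|\|\phi'\|$. ∎

### A.5 Transfer to the discarded modes

This is the only part of the upper bound that uses $\nu_0>0$.

**Lemma A2. Approximate annihilators.** Let $\hat y=\sum_kw_{k,i}\hat x_{k,a}$ be a memory quadrature, and let $K$ be a positive integer. There is a polynomial $\hat E$ of bounded degree in the discarded quadratures such that $D=\hat y-\hat E$ satisfies
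$$\|D\Psi\|\le C\eta^{K/2},\qquad D=\sum_kw_{k,i}D_{k,a}+\mathcal A(h),\qquad\|h\|\le C\sqrt\eta.$$
Here $D_{k,a}$ is a single-site polynomial of bounded degree and with bounded coefficients. It does not depend on $i$, and $D_{k,a}\psi_k=0$.

*Proof. One site.* Before centering, let $n\ge1$ be the highest occupied level of $\psi$. The vectors $\hat a\psi,\psi,\hat a^\dagger\psi$ have highest levels $n-1,n,n+1$. Hence $\psi,\hat q\psi,\hat p\psi$ are linearly independent. Their Gram determinant is bounded below, by compactness of the set of admissible states.

On levels $0,\dots,d$, the matrix unit $|i\rangle\langle j|$ agrees with the polynomial
$$(i!\,j!)^{-1/2}\,\hat a^{\dagger i}\prod_{l=1}^d(1-\hat a^\dagger\hat a/l)\,\hat a^j.$$
We can therefore choose a polynomial $D_{k,a}$ that annihilates $\psi_k$ and has prescribed bounded values of $\langle D_{k,a}\hat q_k\rangle$ and $\langle D_{k,a}\hat p_k\rangle$. By Eq. (A3), these two values fix the linear part of $\mathcal A^{-1}(D_{k,a})$, whose constant term is zero. Choose them so that
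$$D_{k,a}=\mathcal A(x_{k,a}-t_{k,a}),$$
where $t_{k,a}$ has no terms of degree below two. Then $\mathcal A(t_{k,a})\psi_k=\hat x_{k,a}\psi_k$.

*Substitution.* Define a linear map $\mathsf T$ on monomials as follows. At every site whose degree is exactly one, replace $x_{k,a}$ by $t_{k,a}$. Then $\mathcal A(\mathsf Tf)\Psi=\mathcal A(f)\Psi$. The map preserves the set of sites in each monomial, so $\|\mathsf Tf\|\le C\|f\|$. No monomial of $\mathsf Tf$ has degree exactly one at any site.

*Projection.* Let $\Pi$ be the orthogonal projection onto polynomials that do not depend on the memory coordinates $y_{i,a}=\sum_kw_{k,i}x_{k,a}$. By the definition of $\mathcal A$, the operator $\mathcal A(\Pi f)$ is a polynomial in the discarded quadratures. For $g=\mathsf Tf$ of degree at most $j$,
$$\|(1-\Pi)g\|^2\le\sum_{i,a}\|\partial_{y_{i,a}}g\|^2=\sum_{a,\alpha}\alpha!\,\Big|\sum_kw_k\,(\partial_{k,a}g)_\alpha\Big|^2.$$
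The coefficient $(\partial_{k,a}g)_\alpha$ vanishes unless site $k$ occurs in $x^\alpha$, because $g$ has no site of degree one. The inner sum thus has at most $j$ terms. Cauchy–Schwarz gives
$$\|(1-\Pi)g\|^2\le j\eta\sum_{k,a}\|\partial_{k,a}g\|^2\le j^2\eta\,\|g\|^2.$$

*Iteration.* Put $f_0=y_{i,a}$ and $f_{l+1}=(1-\Pi)\mathsf Tf_l$, so that $\|f_l\|\le C\eta^{l/2}$. Define $\hat E=\sum_{l<K}\mathcal A(\Pi\mathsf Tf_l)$. Telescoping gives $D\Psi=\mathcal A(f_K)\Psi$, which Lemma A1 bounds. The stated form of $D$ holds with $h=f_1-\sum_{1\le l<K}\Pi\mathsf Tf_l$. ∎

For a polynomial $F(\xi)$ and an operator $\omega$, let $F\cdot\omega$ be the operator whose characteristic function is $F$ times that of $\omega$. Multiplication by one coordinate of $\xi$ is, up to sign, the commutator with the conjugate quadrature.

**Lemma A3. Derivatives as changes of the purification.** Suppose that $F$ has bounded degree and involves only a fixed set of $n'\le4/\eta$ real orthonormal combinations of the memory modes. There is a vector $\phi(F)\in\mathcal H_j$, linear in $F$ and with $j$ bounded, such that $\|\phi(F)\|\le C\|F\|$ and
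$$F\cdot\rho^\flat=\mathcal N\big(|\phi(F)\rangle\langle\Psi|\big)$$
up to a trace-norm error that is negligible relative to $\|F\|$. In particular, $\|F\cdot\rho^\flat\|_1\le C\|F\|$.

*Proof.* After a real rotation, these are the first $n'$ memory modes. Let $\hat y_\mu$ be their $2n'$ quadratures, with the operators $D_\mu$ of Lemma A2. Operators on the discarded modes can be moved cyclically under $\mathcal N$, so
$$\big[\hat y_\mu,\mathcal N(|\phi\rangle\langle\Psi|)\big]=\mathcal N\big(|D_\mu^\dagger\phi\rangle\langle\Psi|\big)-\mathcal N\big(|\phi\rangle\langle D_\mu\Psi|\big).$$
For $\phi\in\mathcal H_j$, the last term is $O(\eta^{K/2}\|\phi\|)$ in trace norm. By Lemma A1, it stays so under a bounded number of further commutators.

Write the action of $F$ as a combination of nested commutators with symmetric coefficient tensors $F_{\mu_1\dots\mu_l}$. Set
$$\phi(F)=\sum_l\sum_{\mu_1,\dots,\mu_l}F_{\mu_1\dots\mu_l}\,D_{\mu_1}^\dagger\cdots D_{\mu_l}^\dagger\Psi.$$
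The total error is at most $C(8m)^{\deg F}\eta^{K/2}\|F\|$, which is negligible for large $K$.

To bound the norm, put $Q_k=1-|\psi_k\rangle\langle\psi_k|$. For $\phi'\in\mathcal H_j$, orthonormality of the rows in Eq. (5) and Lemma A1 give
$$\sum_\mu\|D_\mu\phi'\|^2\le2\sum_{k,a}\|D_{k,a}\phi'\|^2+Cn'\eta\|\phi'\|^2\le C\sum_k\|Q_k\phi'\|^2+C\|\phi'\|^2\le C\|\phi'\|^2.$$
By duality, $\|\sum_\mu D_\mu^\dagger\phi_\mu\|^2\le C\sum_\mu\|\phi_\mu\|^2$ for vectors $\phi_\mu$ in any fixed $\mathcal H_j$. Applying this inequality $l$ times proves the bound. ∎

### A.6 Interpolation between two histories

Let $u$ and $u'$ agree outside $B$. Let $\sigma_{k,\tau}$ be the mixture of the centered states for $u'_k$ and $u_k$, with weights $1-\tau$ and $\tau$. Denote its characteristic function by $\chi_{k,\tau}$ and the resulting memory state by $\rho_\tau$. The characteristic function of $\rho_\tau$ is $\prod_k\chi_{k,\tau}(w_k^\top\xi)$.

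Let $g_{k,\tau}$ be the Taylor polynomial of $\partial_\tau\log\chi_{k,\tau}$ of degree $J\ge3$. It has bounded coefficients and no terms of degree below two. Define
$$G_\tau=\sum_{k\in B}g_{k,\tau}(w_k^\top\xi),\qquad\Delta_\tau=\int_\tau^1G_{\tau'}\,d\tau',\qquad\Delta=\Delta_0=\Theta(u)-\Theta(u').$$
Second and third cumulants of centered states are linear in the state. The parts of $G_\tau$ of degrees two and three therefore equal those of $\Delta$.

Define the *weight* $|F|_*$ as the infimum of $\sum_i|c_i|$ over representations $F=\sum_ic_iF_i$, where each $F_i$ is a product of real unit linear forms. The weight is submultiplicative, and $|F|_*\le C m^{\deg F/2}\|F\|$. The degree-$l$ part of $G_\tau$ has weight at most $C\sum_{k\in B}\eta_k^{l/2}$. Let $\exp_p$ be the degree-$p$ Taylor polynomial of the exponential.

**Lemma A4. Cumulant expansion.** Put $R_\tau=\partial_\tau\rho_\tau-G_\tau\cdot\rho_\tau$. For $F$ of bounded degree,
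$$\|F\cdot\rho_\tau\|_1\le C|F|_*,\qquad\|F\cdot R_\tau\|_1\le C|F|_*\sum_{k\in B}\eta_k^{(J+1)/2}. \tag{A4}$$
Moreover, in trace norm,
$$\rho^\flat(u)=\exp_p(\Delta)\cdot\rho^\flat(u')+\int_0^1\frac{\Delta_\tau^pG_\tau}{p!}\cdot\rho_\tau\,d\tau+O\big(m^{p+1}\eta^{(J-1)/2}\big). \tag{A5}$$

*Proof.* The first bound follows by expanding the nested commutators and applying Lemma A1 to each pure component of the mixture.

For the second bound, write $R_\tau=\sum_{k\in B}\mathcal N(\omega_k\otimes\sigma)$. Here $\sigma$ is the state of the other sites, and $\omega_k=\partial_\tau\sigma_{k,\tau}-g_{k,\tau}\cdot\sigma_{k,\tau}$. By the choice of $g_{k,\tau}$, we have $\operatorname{Tr}(\omega_kP)=0$ for every polynomial $P$ of degree at most $J$.

Rotate the memory so that $w_k$ points along the first mode. That mode then equals $\sin\theta\,\hat a_k+\cos\theta\,\hat b'$, with $\sin^2\theta=\eta_k$. The mode $\hat b'$ and the remaining memory modes are orthonormal modes of the other sites. Thus $\mathcal N$ consists of a beam splitter $e^{\theta X}$ between $\hat a_k$ and $\hat b'$, followed by a partial trace that includes site $k$.

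Expand in $\theta$. The coefficients of order at most $J$ involve only moments of $\omega_k$ of order at most $J$, so they vanish. The remainder is at most $\theta^{J+1}\|\mathrm{ad}_X^{J+1}(\omega_k\otimes\sigma)\|_1$, which is $O(\theta^{J+1})$ by Lemma A1.

A product of unit linear forms acts on the input as nested commutators. Each commutator splits into a part at site $k$ and a part at the other sites. This produces a bounded number of product terms whose site-$k$ factors still have vanishing moments up to order $J$. The same estimate applies to each of them, which proves Eq. (A4).

Finally, multiplications by polynomials commute, so
$$\partial_\tau\big[\exp_p(\Delta_\tau)\cdot\rho_\tau\big]=\frac{\Delta_\tau^pG_\tau}{p!}\cdot\rho_\tau+\exp_p(\Delta_\tau)\cdot R_\tau.$$
Integrating and using $|\Delta_\tau|_*\le Cm$ gives Eq. (A5). ∎

### A.7 Information in a weakly coupled block

We prove Lemma 4. Put $\delta=\mathbb E\|\Theta(u)-\Theta(u')\|^2$. Fix a history $u'$ for which $\mathbb E_u\|\Delta\|^2\le\delta$ and $\|\Delta\|\le3\eta^{1/4}$ almost surely. Let $\Psi$ be its product state.

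*The expansion converges.* For homogeneous $g,g'$ of degree $l$,
$$\langle g(w^\top\xi),g'(w'^\top\xi)\rangle=(w\cdot w')^l\langle g,g'\rangle.$$
Also $\sum_j(w_k\cdot w_j)^2=\eta_k$, and $\sum_{k\in B}\eta_k\le4/\eta$ by the dimension hypothesis. For $l\ge4$, the degree-$l$ part of $G_\tau$ therefore has squared norm at most
$$C\sum_{k,j\in B}|w_k\cdot w_j|^l\le C\eta^2\sum_{k\in B}\eta_k\le C\eta.$$
The parts of lower degree agree with those of $\Delta$. Hence $\|G_\tau\|$ and $\|\Delta_\tau\|$ are at most $C\eta^{1/4}$.

All these polynomials involve only the modes in the span of $\{w_k\}_{k\in B}$. Apply Lemma A3 to each pure component of the mixture that defines $\rho_\tau$. It bounds the integral in Eq. (A5) by $C\eta^{(p+1)/4}$. Choose $p$ large and then $J$ large, so that both error terms are negligible.

*An approximate purification.* Put $\phi_u=\phi(\exp_p(\Delta)-1)$, so that $\|\phi_u\|\le C\|\Delta\|$. Up to a negligible error, $\rho^\flat(u)=\mathcal N(|\Psi+\phi_u\rangle\langle\Psi|)$. Taking the Hermitian part gives, with $\Phi_u=\Psi+\phi_u/2$,
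$$\rho^\flat(u)+\tfrac14\mathcal N\big(|\phi_u\rangle\langle\phi_u|\big)=\mathcal N\big(|\Phi_u\rangle\langle\Phi_u|\big)+\text{negligible}. \tag{A6}$$
After normalization, the left side is a state
$$\varsigma_u=(1-\pi_u)\rho^\flat(u)+\pi_u\varsigma_u',\qquad\pi_u\le\|\phi_u\|^2/4\le\tfrac12.$$
All states in Eq. (A6) have $O(m)$ photons, by Lemma A1.

*Entropy.* Since $\phi(F)$ is linear in $F$, all $\Phi_u$ lie in a single space of dimension $m^{O(1)}$. After normalization, their average weight orthogonal to $\Psi$ is at most $C\delta$. Data processing and Eq. (A2) give
$$I(u;\varsigma)\le h_2(C\delta)+C\delta\log m+\text{negligible}.$$

Let a classical flag $\mathsf f$ record which component of $\varsigma_u$ is prepared. Then
$$I(u;\varsigma\mid\mathsf f)\le I(u;\varsigma)+H(\mathsf f),\qquad H(\mathsf f)\le h_2(C\delta).$$
Let $\bar\rho$ be the average state given the first component. In terms of the relative entropy,
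$$I(u;\varsigma\mid\mathsf f)\ge\mathbb E\big[(1-\pi_u)\,D(\rho^\flat(u)\,\|\,\bar\rho)\big]\ge\tfrac12I(u;\rho^\flat).$$
Finally, $h_2(x)\le Cx\log m+m^{-K}$ for a constant $C$ that depends on $K$. Combining these bounds proves the lemma. ∎

### A.8 The information bound and the memory law

*Proof of Theorem 3.* Let $r$ be the least element of $\mathcal R$ with $r(r-1)>s$. Let $r_-$ be the preceding element, or $1$ if there is none. Then $\Lambda_{\mathcal R}(s)=\max\{r_-,1+s/r\}$. Apply Lemma 3 with $\eta=m^{1-\Lambda_{\mathcal R}(s)}$, for which $S\eta^r\le2$. It suffices to find $T$ such that
$$H(T)\le Cm^{r_-}\log m,\qquad I(u_W;\rho^\flat\mid T)\le Cm\eta^{r-1}\log m. \tag{A7}$$
We take $J\ge r$.

*Case $r_-\ge2$.* Here $r\ge3$ and $\eta\le1/m$, so the single block $B=W$ meets the dimension hypothesis. Split $\Theta-\mathbb E\Theta$ into its part $\Theta_<$ of degree below $r$ and the remainder $\Theta_\ge$.

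The polynomial $\Theta_<$ has degree at most $r_-$ almost surely. A rounding of it with negligible mesh has entropy $O(m^{r_-}\log m)$.

The polynomial $\Theta_\ge$ is a sum of independent centered terms of norm at most $C\eta_k^{r/2}$. Therefore
$$\mathbb E\|\Theta_\ge\|^2\le C\sum_k\eta_k^r\le Cm\eta^{r-1}\le C\eta.$$
By McDiarmid's inequality, the event $\|\Theta_\ge\|>\eta^{1/4}$ has probability at most $\exp(-c\eta^{-1/2})$.

Let $T$ consist of the rounding and the indicator of this event. On the event, the information is at most the entropy of the memory, which is $O(m)$. For every other value of $T$, Lemma 4 applies. Averaged over $T$, the conditional expectation of $\|\Theta(u)-\Theta(u')\|^2$ is at most $2\mathbb E\|\Theta_\ge\|^2$ plus a negligible term. This proves Eq. (A7).

*Case $r_-=1$.* Take $T$ constant, and let $\eta_0$ be a large negative power of $m$. Partition $W$ into the singletons with $\eta_k>\eta_0$ and one block $B_0$ containing the rest. Independence of the inputs and the chain rule give
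$$I(u_W;\rho^\flat)\le\sum_BI\big(u_B;\rho^\flat\mid u_{W\setminus B}\big).$$

For $B_0$, integrate $\partial_\tau\rho_\tau=G_\tau\cdot\rho_\tau+R_\tau$ and use Eq. (A4). If $\Delta^{(2)}$ is the quadratic part of $\Delta$, then
$$\|\rho^\flat(u)-\rho^\flat(u')\|_1\le Cm\|\Delta^{(2)}\|+Cm\sqrt{\eta_0}.$$
For independent samples, $\mathbb E\|\Delta^{(2)}\|^2\le Cm\eta_0$. By Eq. (A2), this block contributes a negligible amount.

For a singleton, the cumulants of orders $2,\dots,r-1$ are constant, so $\|\Delta\|^2\le C\eta_k^r$. Lemma 4 bounds its contribution by $C\eta_k^r\log m+O(m^{-K})$. There are at most $4m/\eta_0$ singletons, and we choose $K$ after $\eta_0$. Summation proves Eq. (A7). ∎

*Proof of Theorem 1.* Let $Y$ be a bounded centered target of unit variance, and let $O$ be any measurement outcome. Pinsker's inequality gives $\mathbb E[(\mathbb E[Y\mid O])^2]\le2\|Y\|_\infty^2I(Y;O)$. By Holevo's bound,
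$$\mathcal C_S(Y)\le2\|Y\|_\infty^2\,I(Y;\rho^{\otimes S}). \tag{A8}$$
Independence of the inputs gives $\sum_{k\in W}I(u_k;\rho^{\otimes S})\le I(u_W;\rho^{\otimes S}\mid u_{W^c})$. Each age in $W^c$ contributes at most one to the capacity. Theorem 3 now yields the upper bound.

For the lower bound, let $r\in\mathcal R_{\mathsf e}$ attain the maximum that defines $\Lambda_{\mathcal R}(s)$. Bounded Lipschitz functions are dense in $L^2$, so some such function $f$ satisfies $\mathbb E[\mathsf e(u)f(\kappa_r(u))]>0$. Apply $f$ to the estimates of Theorem 2 with small $\varepsilon$. The result is bounded, and its covariance with $\mathsf e(u_k)$ is bounded below. Hence $\mathcal C_S(\mathsf e(u_k))\ge c$ for every $k<L$. ∎

*Proof of Corollary 1.* For small $\varepsilon$, Theorem 2 decodes each of $L\asymp m^{\Lambda_{\mathcal R}(s)}$ inputs with error probability at most $1/(8j)$. All $\binom Lj$ products then have mean squared error at most $1/2$.

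Conversely, identify each product with its indicator vector over $\mathbb F_2$. Suppose that the products of capacity at least $1/2$ span a space of dimension $D$. A basis chosen among them consists of $D$ independent uniform signs. By Eqs. (A8) and (4),
$$D/4\le I(u;\rho^{\otimes S})\le Cm^{\Lambda_{\mathcal R}(s)}\log m.$$
Projection onto suitable $D$ coordinates is injective on this space and does not increase Hamming weight. The space therefore contains at most $(D+1)^j$ vectors of weight $j$. ∎

### A.9 Faint reference states

*Proof of Theorem 4(a).* Write $r=2q+1$, and use the chain of Appendix A.2 with $L=N\asymp m^r$. Put $h_j=(j+1)(2r+2)$ and encode
$$|\psi(u)\rangle=\sqrt{1-N^{-1}}\,|0\rangle+\frac{c_0}{\sqrt N}\sum_{j=0}^q\binom qj^{1/2}(h_j+1)^{-1/4}\Big(|h_j\rangle+(-1)^je^{iu}|h_j+1\rangle\Big),$$
where $c_0$ normalizes the state. This is a SNAP encoding.

Consider the moments $\mu_{p,p'}=\langle\hat a^{\dagger p}\hat a^{p'}\rangle$ with $p,p'\le r$ and $p+p'>0$. They are all $O(1/N)$, and they vanish unless $|p-p'|\le1$. Furthermore,
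$$\mu_{p,p+1}=\frac{c_0^2e^{iu}}N\sum_{j=0}^q(-1)^j\binom qj\,h_j(h_j-1)\cdots(h_j-p+1).$$
The sum is a $q$th finite difference of a polynomial of degree $p$ in $j$. It vanishes for $p<q$ and is nonzero for $p=q$.

For $k<N\le t$, put
$$\hat O=\hat b_1^\dagger\cdots\hat b_q^\dagger\,\hat b_{q+1}\cdots\hat b_r,\qquad\hat b_i=\sum_lf_{i,k}(l)\hat a_l.$$
Expand $\langle\hat O\rangle$ over sites. In every term, some site carries more annihilators than creators. The term vanishes unless that site carries all $r$ operators. Equation (A1) therefore gives
$$\langle\hat O\rangle=a_k\sum_{j\ge0,\;k+jN<t}e^{-rj}e^{iu_{k+jN}},\qquad|a_k|\asymp N^{-1}(m/N)^{r/2}\asymp N^{-q-1},$$
with $a_k$ real.

Next, normal-order $\hat O\hat O^\dagger$ and $\hat O^\dagger\hat O$. This produces a bounded number of terms with bounded coefficients. Each term has $p\ge q$ creators from distinct combs and $p$ annihilators from distinct combs.

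Expand again over sites, and use $f_{i,k}(l)\le C\sqrt{m/N}\,e^{-l/N}$. A group of $p_1$ creators and $p_2$ annihilators on a common site involves at least $\max(p_1,p_2)$ coprime periods. Summed over that site, it contributes at most
$$\frac CN\Big(\frac mN\Big)^{(p_1+p_2)/2}\frac N{m^{\max(p_1,p_2)}}\le CN^{-(p_1+p_2)/2}.$$
Multiplying over the groups gives $\langle\hat O\hat O^\dagger+\hat O^\dagger\hat O\rangle\le CN^{-q}$.

The state has bounded photon number after a finite run. On each shot, measure the compression of $(\hat O-\hat O^\dagger)/2i$ to the corresponding finite-dimensional space. Compression preserves the mean and does not increase the second moment.

Divide the sample mean by $a_k$. The sampling variance of the result is $O(N^{q+2}/S)$, which is bounded because $r(q+2)=r(r+3)/2$. Its covariance with $u_k$ is $\mathbb E[u\sin u]>0$. Each of the $N$ ages therefore has capacity bounded below by a positive constant. ∎

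*Proof of Theorem 4(b).* Lemmas 3, A1 and A4 do not use $\nu_0$. Let $r\ge4$ be the least integer with $r(r-1)>2s+2$, and put $\eta=m^{1-\Lambda(2s+2)}$. Then
$$\eta\le m^{2-r},\qquad\eta^{r/2}\le m^{-s-1}.$$
Take $B=W$. Let $T$ be a rounding, with negligible mesh, of the part of $\Theta$ of degree below $r$. Then $H(T)\le Cm^{r-1}\log m$.

Suppose $T(u)=T(u')$. The parts of $G_\tau$ of degrees two and three have negligible weight, so $|G_\tau|_*\le Cm\eta\le C/m$. Also $|\Delta|_*\le Cm\eta^{r/2-1}$. For large $p$ and $J$, Eqs. (A4) and (A5) give
$$\|\rho^\flat(u)-\rho^\flat(u')\|_1\le Cm\eta^{r/2-1}.$$
By Eq. (A2),
$$S\,I(u_W;\rho^\flat\mid T)\le Cm^{s+2}\eta^{r/2-1}\log m\le C(m/\eta)\log m.$$
Lemma 3 and Eq. (A8) complete the proof. ∎
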